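# How Many Reducts Can a Well-Covered Population Have? A Sharp Bound and the Exact Growth Rate

Claude

*Autonomous unpublished manuscript*

**Highlights**

- Coverage and the deletion radius together bound the number of reducts by a polynomial
- The general bound is attained, and it extends to noisy labels
- The exact degree is found for binary attributes, and for all attributes at coverage at least one half
- Binary tables have a phase transition at deletion radius 1/4

## Abstract

A population in which every combination of attribute values occurs has one reduct. We ask how fast the reduct family can grow when only a fraction $\gamma$ of the combinations occurs and the family remains recoverable from samples at a fixed exponential rate. The second condition is a lower bound $\mu$ on Tran's family deletion radius. Either condition alone allows exponentially many reducts. Together they allow at most $\binom{k+t}{t}$ reducts of size at most $k$, for an explicit $t\le\log_2(1/\gamma)/(2\mu)$. This bound is attained, and it extends to approximate Markov boundaries under label noise. We then determine the exact growth in the number $p$ of attributes for every fixed number of decision values. For a binary decision and $\gamma\ge1/2$, the largest family has
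$$\Theta\big(p^{\lfloor(1-\gamma)/(4\gamma\mu)\rfloor}\big)$$
members, whatever the value ranges. For binary attributes we find the degree at every coverage. With a binary decision it grows without bound as $\gamma\to0$ if $\mu\le1/4$, and it is zero at every coverage if $\mu>1/4$.

## 1. Introduction

A reduct is a minimal set of attributes that determines the decision, and the core is the set of attributes common to all reducts [2,3]. Tran [1] studied the recovery of both objects from a random sample. The error of the empirical reduct family decays at a rate fixed by one number, the family deletion radius. The family can be much harder to recover than the core, but only if some combinations of values never occur. Accordingly, the empirical study in [1] records the *coverage* of each table, the fraction of combinations present. Six of its tables have coverage 100% and one reduct. The seventh has coverage 4.9% and nine reducts.

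This paper concerns the range between those extremes. How much coverage must be given up to obtain a large reduct family, if its deletion radius is to stay bounded below?

Earlier bounds do not involve these quantities. In database theory, the largest number of minimal keys on $p$ attributes is the Sperner number $\binom p{\lfloor p/2\rfloor}$ [4]. In feature selection, reducts appear as Markov boundaries. The boundary is unique for a strictly positive law [5], and there can be exponentially many otherwise [6]. Wang and Wang [7] show that two boundaries force at least one structural zero. These results distinguish one boundary from several, but do not say how the count depends on the amount of missing support.

The closest combinatorial results bound the number of minimal transversals by a polynomial when a large matching is excluded. See Balas and Yu [8] for graphs and Yolov [9] for clutters of bounded rank. Their hypotheses concern the clutter itself, whereas ours are two numerical properties of the population. We know of no earlier bound on the number of reducts or Markov boundaries in terms of coverage or total correlation.

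Our starting point is that an attribute which matters in one reduct and is absent from another must be partly predictable from the remaining attributes. Coverage limits the total amount of such predictability. We obtain three results.

1) We prove a sharp bound for arbitrary populations. Every reduct becomes the only reduct after at most $t$ attributes are deleted, where $t$ depends only on coverage and radius. At most $\binom{k+t}t$ reducts therefore have size at most $k$ (Corollary 3). The underlying inequality also covers noisy labels and approximate sufficiency (Theorem 2).

2) We find the exact threshold for uniqueness. Two reducts require coverage at most $1/(1+2\mu)$, and equality occurs (Proposition 6). This is a quantitative form of the full-support result [1, Proposition 11].

3) We determine the exact polynomial degree of the largest family for any fixed number of decision values (Theorem 7). This is the main result. It holds for arbitrary value ranges at coverage at least $1/2$, and for binary attributes at every coverage.

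Section 2 fixes notation. Sections 3, 4 and 5 prove the three results in this order. Section 6 discusses their scope and Section 7 concludes.

## 2. Preliminaries

This section recalls the objects of [1] and the tools used later. Logarithms and entropies are to base two.

### 2.1 Populations, reducts and witnesses

Let $C$ be a set of $p$ attributes with finite value ranges $\Omega_a$. Put $\Omega_B=\prod_{a\in B}\Omega_a$ and $\Omega=\Omega_C$. A *population* is a law $P$ of $(X,Y)$, where $X\in\Omega$ and $Y$ takes finitely many values. Write $S$ for the support of $X$ and $S_B$ for its projection to $\Omega_B$. Except in Section 3.1, populations are *realisable*: $Y=f(X)$ for a function $f$ on $S$.

**Definition 1 (reducts and clutter).** A set $B\subseteq C$ is *sufficient* if $X_B$ determines $Y$. The minimal sufficient sets form the *reduct family* $\mathcal R_P$. Let $D(x,x')$ be the set of attributes on which $x$ and $x'$ differ. The *clutter* $\mathcal C_P$ consists of the minimal sets $D(x,x')$ with $x,x'\in S$ and $f(x)\neq f(x')$. Such an ordered pair with $D(x,x')=e$ is a *witness pair* of the edge $e$.

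A set is sufficient exactly when it meets every edge of $\mathcal C_P$ [3].

### 2.2 Deletion radius and coverage

Let $\tau(B)=\min_gP\{Y\ne g(X_B)\}$ be the Bayes error from $B$. For $e\in\mathcal C_P$, let $\mu(e)$ be the least mass of a set of support points meeting every witness pair of $e$. Such a set must remove all labels but one from each cell of $X_{C\setminus e}$, so $\mu(e)=\tau(C\setminus e)$ [1, Section 5.1]. The *family deletion radius* is
$$\mu_{\rm fam}(P)=\min_{e\in\mathcal C_P}\mu(e)=\min\{\tau(B):B\text{ is not sufficient}\},\tag{1}$$
with $\min\emptyset=+\infty$. When it is finite, the probability that $n$ independent observations give the wrong family is $(1-\mu_{\rm fam})^{n+o(n)}$ [1, Proposition 12].

**Definition 2 (effective coverage).** The *effective coverage* of $P$ is
$$\operatorname{cov}(P)=\frac1{|\Omega|\max_xP(x)}.$$
For $0<\gamma\le1$ and $0<\mu<1$, the class $\mathcal P(\gamma,\mu)$ consists of the realisable populations with $\operatorname{cov}(P)\ge\gamma$ and $\mu_{\rm fam}(P)\ge\mu$.

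Always $\operatorname{cov}(P)\le|S|/|\Omega|$. Equality holds when $P$ is uniform on $S$, as it is for a table without repeated rows. The definition thus extends the coverage of [1] to unequal masses, without giving credit for atoms of negligible mass. All our constructions are uniform on their supports.

**Lemma 1 (projection).** *Let $P\in\mathcal P(\gamma,\mu)$ and let $W$ be sufficient. The law $P_W$ of $(X_W,Y)$ belongs to $\mathcal P(\gamma,\mu)$. Its reducts are the reducts of $P$ contained in $W$.*

*Proof.* Sufficiency and $\tau$ are unchanged on subsets of $W$. This identifies the reducts and, by (1), bounds the radius. Each atom of $P_W$ merges at most $|\Omega|/|\Omega_W|$ atoms of $P$, which bounds the effective coverage. ∎

**Example 1 (both parameters are needed).** Let $S\subseteq\{0,1\}^p$ consist of the origin, labelled 1, and all points of weight at least $d=\lfloor p/2-c\sqrt p\rfloor$, labelled 0. The coverage is at least $1-\exp(-2c^2)$. The reducts are all sets of size $p-d+1$, and for fixed $c$ there are $\Theta(2^p/\sqrt p)$ of them.

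Next let $p$ be even, impose $x_{2i-1}=x_{2i}$ for all $i$, and put $f(x)=\sum_ix_{2i}\bmod2$. The uniform law has radius $1/2$ and $2^{p/2}$ reducts.

### 2.3 Tools

The *total correlation* of $B\subseteq C$ is $\mathrm{TC}(B)=\sum_{a\in B}\mathrm H(X_a)-\mathrm H(X_B)$. It is non-negative and non-decreasing in $B$. Since $\mathrm H(X)\ge-\log\max_xP(x)$,
$$\mathrm{TC}(C)\le\log(1/\operatorname{cov}(P)).\tag{2}$$

Put $\psi(v)=\max\{2v,-\log(1-v)\}$. We use the standard inequality (see [10])
$$\mathrm H(Y\mid X_B)\ge\psi(\tau(B)).\tag{3}$$
Indeed, a law with largest probability $1-v$ has entropy at least $-\log(1-v)$, which equals $\psi(v)$ for $v\ge1/2$. Its entropy is also at least the binary entropy of $v$, which is at least $2v$ for $v\le1/2$. Convexity of $\psi$ gives (3).

We also use two classical theorems.

- *Bollobás's inequality* [11]. If finite sets satisfy $A_i\cap B_j=\emptyset$ exactly when $i=j$, then $\sum_i\binom{|A_i|+|B_i|}{|A_i|}^{-1}\le1$.
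- *Ramsey's theorem* [12]. For all $r$ and $n$, every $r$-colouring of the pairs of a sufficiently large finite set has a monochromatic subset of size $n$.

## 3. A sharp bound from total correlation

### 3.1 Isolating sets

In this subsection the labels may be noisy.

**Definition 3 (boundaries with a margin).** Let $0\le\varepsilon<\eta$. A set $R\subseteq C$ is an *$(\varepsilon,\eta)$-boundary* if
$$\mathrm I(Y;X_{C\setminus R}\mid X_R)\le\varepsilon,\qquad \mathrm I(Y;X_a\mid X_{R\setminus\{a\}})\ge\eta\quad\text{for all }a\in R.$$

For $\varepsilon=0$ these are the Markov boundaries in which each attribute contributes at least $\eta$ bits.

**Theorem 2 (isolation and counting).** *Let $\mathcal B$ be the family of $(\varepsilon,\eta)$-boundaries of any population, and let $t=\lfloor(\mathrm{TC}(C)+\varepsilon)/\eta\rfloor$. Each $R\in\mathcal B$ has an* isolating set *$E_R\subseteq C\setminus R$, of size at most $t$, that meets every other member of $\mathcal B$. Moreover,*
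$$\sum_{R\in\mathcal B}\binom{|R|+t}{t}^{-1}\le1.\tag{4}$$

*Proof.* The family $\mathcal B$ is an antichain. Indeed, if $R\subsetneq R'$ were members and $a\in R'\setminus R$, the chain rule would give
$$\eta\le\mathrm I(Y;X_a\mid X_{R'\setminus\{a\}})\le\mathrm I(Y;X_{C\setminus R}\mid X_R)\le\varepsilon.$$
Hence $C\setminus R$ meets every member other than $R$. Let $E=E_R$ be a minimal subset of $C\setminus R$ with this property, and put $W=C\setminus E$.

For each $a\in E$, minimality gives $R'\in\mathcal B$ with $R'\cap E=\{a\}$. Since $R'\setminus\{a\}\subseteq W$,
$$\eta\le\mathrm I(X_a;Y\mid X_{R'\setminus\{a\}})\le\mathrm I(X_a;Y,X_W).$$
Summing over $a\in E$ and using subadditivity of entropy,
$$\begin{aligned}\eta|E|&\le\sum_{a\in E}\mathrm H(X_a)-\mathrm H(X_E\mid Y,X_W)\\&=\sum_{a\in E}\mathrm H(X_a)+\mathrm H(X_W)-\mathrm H(X)+\mathrm I(Y;X_E\mid X_W)\\&\le\mathrm{TC}(C)+\varepsilon.\end{aligned}$$
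The last step uses $R\subseteq W$. Thus $|E_R|\le t$. Bollobás's inequality for the pairs $(R,E_R)$ gives (4). ∎

### 3.2 Consequences for reducts

From now on populations are realisable, and
$$t=t(\gamma,\mu)=\left\lfloor\frac{\log(1/\gamma)}{\psi(\mu)}\right\rfloor\le\frac{\log(1/\gamma)}{2\mu}.$$

**Corollary 3 (number of reducts).** *If $P\in\mathcal P(\gamma,\mu)$, every reduct has an isolating set of size at most $t$, and at most $\binom{k+t}t$ reducts have size at most $k$. For all integers $k\ge1$ and $t\ge0$, equality is attained for suitable $\gamma$ and $\mu$.*

*Proof.* By (1) and (3), the reducts are exactly the $(0,\psi(\mu))$-boundaries. Apply Theorem 2 and (2).

For equality we use Shamir's scheme [13]. Take a prime $q>k+t$ and a uniform polynomial of degree less than $k$ over $\mathbb F_q$. The attributes are its values at $1,\dots,k+t$, and $Y$ is its value at $0$. Any $k$ attributes determine $Y$, and fewer are independent of it. There are therefore $\binom{k+t}t$ reducts. The coverage is $\gamma=q^{-t}$ and the radius is $\mu=1-1/q$, so $\psi(\mu)=\log q$ and $t(\gamma,\mu)=t$. ∎

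**Corollary 4 (relevant attributes and enumeration).** *Let $P\in\mathcal P(\gamma,\mu)$ have no reduct larger than $k$.*

*(a) The union of all reducts is the union of at most $t+1$ of them.*

*(b) The family can be listed with at most $2p\sum_{j=0}^tk^j$ sufficiency tests.*

*Proof.* Suppose that $a\in R\subseteq W$, where $R$ is a reduct and $W\setminus\{a\}$ is sufficient. Then
$$\mathrm{TC}(W)-\mathrm{TC}(W\setminus\{a\})=\mathrm I(X_a;Y,X_{W\setminus\{a\}})\ge\mathrm I(X_a;Y\mid X_{R\setminus\{a\}})\ge\psi(\mu).\tag{5}$$

(a) Start with one reduct, and repeatedly add a reduct not contained in the current union. By (5), each addition raises the total correlation of the union by at least $\psi(\mu)$. By (2), there are at most $t$ additions.

(b) We use the branching scheme of [6], starting from $W=C$. Find a reduct $R\subseteq W$ by backward elimination, and recurse on each sufficient set $W\setminus\{a\}$ with $a\in R$. Every other reduct in $W$ omits an attribute of $R$, so all reducts are found. Each call makes at most $2p$ tests and has at most $k$ children. By (5), the depth is at most $t$. ∎

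## 4. Structural zeros forced by a clutter edge

Entropy does not record where the missing configurations lie. The finer results require locating them.

**Definition 4 (nearby zeros and hybrids).** For $T\subseteq C$, let $Z_T$ be the set of points of $\Omega\setminus S$ that agree with some support point outside $T$. Put
$$F_T=Z_T\setminus\bigcup_{T'\subsetneq T}Z_{T'}.$$
Given $e\in\mathcal C_P$ and $\emptyset\ne T\subsetneq e$, the *$T$-hybrid* of a witness pair $(x,x')$ of $e$ equals $x'$ on $T$ and $x$ elsewhere. Write $M_T$ for the set of these hybrids.

**Lemma 5 (hybrids).** *Let $P\in\mathcal P(\gamma,\mu)$ and $e=A\cup\{u\}\in\mathcal C_P$, with $A\neq\emptyset$ and $u\notin A$. Let $\emptyset\ne T\subseteq A$.*

*(i) If $z\in M_T$ agrees with a support point outside $T'\subseteq A$, then $T\subseteq T'$. In particular $M_T\subseteq Z_T$.*

*(ii) $|M_T|\ge2\mu\gamma|\Omega|$.*

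*(iii) $M_A\subseteq F_A\cap Z_{\{u\}}$, and $|F_A|\le|Z_A|-4\mu\gamma|\Omega|(|A|-1)$.*

*Proof.* (i) Let $z$ come from $(x,x')$, and let $x''\in S$ agree with $z$ outside $T'$. Then $D(x,x'')\subseteq A\subsetneq e$, so minimality of $e$ gives $f(x'')=f(x)\ne f(x')$. Since $D(x',x'')\subseteq e$, minimality also gives $D(x',x'')=e$. Thus $x''$ differs from $z$ throughout $T$, and $T\subseteq T'$. Taking $T'=\emptyset$ shows that $z\notin S$.

(ii) Fix the values outside $e$. In this cell, let $n_y$ be the number of support points labelled $y$. Let $V_y$ and $V'_y$ be their projections to $T$ and $e\setminus T$, so that $n_y\le|V_y||V'_y|$.

Differently labelled points of the cell differ throughout $e$. Hence the $V_y$ are pairwise disjoint, as are the $V'_y$. The hybrids in the cell form the disjoint union of the products $V_y\times V'_{y'}$ with $y\ne y'$. If $y_0$ maximises $n_y$, their number is at least
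$$\sum_{y\ne y_0}\big(|V_y||V'_{y_0}|+|V_{y_0}||V'_y|\big)\ge2\sum_{y\ne y_0}\sqrt{n_yn_{y_0}}\ge2\sum_{y\ne y_0}n_y.$$
Predicting $y_0$ in each cell therefore errs on at most $|M_T|/2$ atoms. Each atom has mass at most $1/(\gamma|\Omega|)$, and the total error is at least $\mu$.

(iii) An $A$-hybrid agrees with $x'$ outside $\{u\}$, and it lies in $F_A$ by (i). The sets $M_T$ with $\emptyset\ne T\subsetneq A$ lie in $Z_A\setminus F_A$ and are pairwise disjoint, again by (i). There are $2^{|A|}-2\ge2(|A|-1)$ of them. Apply (ii). ∎

**Proposition 6 (uniqueness threshold).** *A population with more than one reduct satisfies*
$$\operatorname{cov}(P)\le\frac1{1+2\mu_{\rm fam}(P)}.$$
*Equality occurs, with a binary decision, for every rational radius in $(0,1/2]$.*

*Proof.* Put $\gamma=\operatorname{cov}(P)$ and $\mu=\mu_{\rm fam}(P)$. Some clutter edge is not a singleton, so Lemma 5 gives
$$2\mu\gamma|\Omega|\le|\Omega\setminus S|\le(1-\gamma)|\Omega|.$$

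For equality, take even integers $2\le v\le n$ and attributes $x_0\in\{1,\dots,n\}$ and $x_1,x_2\in\{0,1\}$. If $x_0\le v$, require $x_1=x_2$ and use the label $x_0+x_1\bmod 2$. Otherwise allow all four pairs and use the label $x_0\bmod2$. Under the uniform law, the two clutter edges $\{0\}$ and $\{1,2\}$ have radii $1/2$ and $v/(4n-2v)$. The coverage is $(4n-2v)/(4n)$, which gives equality. ∎

This has a direct statistical reading. Suppose that the effective coverage is $1-\zeta$, with $0<\zeta\le1/2$. Either the core is the only reduct, or $\mu_{\rm fam}\le\zeta$. In the second case, any estimator with error at most $\delta<1/2$ at both $P$ and its nearest family-changing deletion needs at least $\ln(1/(2\delta))/(2\zeta)$ observations, by [1, Proposition 13].

## 5. The exact growth rate

The extremal populations of Corollary 3 use more decision values and less coverage as $k$ grows. This section fixes these parameters and lets the number of attributes grow.

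### 5.1 Main theorem

Let $\ell$ interpolate the logarithm linearly between powers of two:
$$\ell(v)=j-1+2^{-j}v\qquad(2^j\le v\le2^{j+1},\ j=0,1,\dots).$$
It is concave and increasing, and $\ell(v)=v-1$ on $[1,2]$.

Let $N_p$ be the largest number of reducts of a population in $\mathcal P(\gamma,\mu)$ with $p$ attributes and at most $L$ decision values. Let $N_p^{\rm bin}$ be the same maximum over binary attributes.

**Theorem 7 (exact degree).** *Fix $0<\gamma\le1$, $0<\mu<1$ and an integer $L\ge2$. Put*
$$\lambda=1-\frac1L,\qquad s=\left\lfloor\frac{\lambda\,\ell(1/\gamma)}{2\mu}\right\rfloor.$$

*(a) If $\gamma\ge1/2$, then $N_p=\Theta(p^s)$.*

*(b) For every $\gamma$,*
$$N_p^{\rm bin}=\begin{cases}\Theta(p^s),&\mu\le\lambda/2,\\ \Theta(1),&\mu>\lambda/2.\end{cases}$$

*The implied constants depend only on $\gamma$, $\mu$ and $L$.*

By Lemma 1 and Corollary 4(a), the same orders hold when $p$ is replaced by a bound $k$ on the size of the reducts and the number of attributes is unrestricted.

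**Example 2 (successive thresholds).** Take a binary decision and $\mu=0.05$. The reduct is unique for $\gamma>10/11$, and the number of reducts is bounded for $\gamma>5/6$. Its maximum is linear in $p$ for $5/7<\gamma\le5/6$ and quadratic for $5/8<\gamma\le5/7$.

**Example 3 (the critical radius).** Let $q$ be a power of two and $m\ge2$. Draw $(c,x)\in\mathbb F_q^m\times\mathbb F_q^m$ uniformly subject to $\sum_ix_i=0$. Let $Y$ be the image of $\sum_ic_ix_i$ under a non-zero $\mathbb F_2$-linear map to $\mathbb F_2$.

Hiding $c_i$ makes the label uniform whenever $x_i\ne0$. Hiding $x_i$ and $x_j$ does so whenever $c_i\ne c_j$. There are thus $m$ reducts, each omitting one $x_i$. The coverage is $1/q$ and the radius is $(1-1/q)/2$.

For $q=2$ the radius is the critical value $1/4$. For $q=4$ it is $3/8$, so the collapse in Theorem 7(b) does not extend to arbitrary value ranges.

### 5.2 An ordered Plotkin bound

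Many functions with $L$ values cannot disagree pairwise on much more than a fraction $\lambda$ of their domain. This is Plotkin's argument [14]; related counting limits alphabet sizes in secret sharing [15]. We need a weighted version in which only the pairs $i<j$ are controlled. The second step below is a finite form of the stability of Hilbert space [16].

**Lemma 8 (ordered disagreement).** *Let $h\ge1$. For $1\le i\le2^h$, let $v_i,w_i:\Omega\to\mathbb R$ have squared Euclidean norm at most $\theta$, and let $g_i:\Omega\to\{1,\dots,L\}$. Put*
$$b_{ij}=\sum_{z\in\Omega}v_i(z)w_j(z)\mathbf 1\{g_i(z)\ne g_j(z)\}.$$
*Then $\min_{i<j}b_{ij}\le(\lambda+4/\sqrt h)\,\theta$.*

*Proof.* *Step 1 (square averages).* Fix a non-empty index set $J$ and a point $z$. Put $G_{ij}=\mathbf 1\{g_i(z)\ne g_j(z)\}$ for $i,j\in J$. Two independent draws from a law on $L$ values differ with probability at most $\lambda$. For a unit vector $\xi$, Cauchy–Schwarz therefore gives
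$$(\xi^{\mathsf T}G\xi)^2\le\Big(\sum_{i,j}G_{ij}\Big)\Big(\sum_{i,j}G_{ij}\xi_i^2\xi_j^2\Big)\le\lambda|J|^2\cdot\lambda.$$
As $G$ is symmetric, this is the familiar spectral bound $\|G\|\le\lambda|J|$. Summing over $z$,
$$\frac1{|J|^2}\sum_{i,j\in J}b_{ij}\le\frac\lambda{|J|}\sum_z\Big(\sum_{i\in J}v_i(z)^2\Big)^{1/2}\Big(\sum_{j\in J}w_j(z)^2\Big)^{1/2}\le\lambda\theta.\tag{6}$$

*Step 2 (removing the order).* We have $b_{ij}=\langle\alpha_i,\beta_j\rangle$ for
$$\alpha_i=\big(v_i,(v_i\mathbf 1\{g_i=y\})_y\big),\qquad\beta_j=\big(w_j,(-w_j\mathbf 1\{g_j=y\})_y\big).$$
These vectors have squared norm at most $2\theta$. Write $\alpha_J$ and $\beta_J$ for their averages over $J$. For a dyadic interval $J$ with left and right halves $J^-$ and $J^+$, put
$$\Delta_J=\|\alpha_{J^-}-\alpha_J\|^2+\|\beta_{J^+}-\beta_J\|^2.$$
By the parallelogram law, $\Delta_J$ is the mean of $\|\alpha_{J^\pm}\|^2+\|\beta_{J^\pm}\|^2$ over the two halves, minus $\|\alpha_J\|^2+\|\beta_J\|^2$. Average over the intervals of each length and sum over the $h$ lengths. The sum telescopes to at most $4\theta$, so some $J$ has $\Delta_J\le4\theta/h$. For this interval, (6) gives
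$$\begin{aligned}\langle\alpha_{J^-},\beta_{J^+}\rangle&=\langle\alpha_J,\beta_J\rangle+\langle\alpha_{J^-}-\alpha_J,\beta_{J^+}\rangle+\langle\alpha_J,\beta_{J^+}-\beta_J\rangle\\&\le\lambda\theta+\sqrt{2\theta}\sqrt{2\Delta_J}\le\lambda\theta+4\theta/\sqrt h.\end{aligned}$$
The left side is an average of terms $b_{ij}$ with $i<j$. ∎

### 5.3 Cheap reducts

For binary attributes, let $x\oplus A$ be $x$ with the bits in $A$ flipped. Put $U_a=\{x\in S:x\oplus\{a\}\notin S\}$. This is the set of support points at which the other attributes force the value of $a$.

**Definition 5 (cheap reducts).** Fix $P\in\mathcal P(\gamma,\mu)$ and $\theta>0$. A reduct $R$ is

- *cheap in volume* if $|Z_A|\le\theta\gamma|\Omega||A|$ for every $A\subseteq C\setminus R$;
- *cheap in mass* if the attributes are binary and $P(U_a)\le\theta$ for every $a\in C\setminus R$.

**Lemma 9 (few cheap reducts).** *Let $0<\theta<2\mu/\lambda$. There is a constant $m_0=m_0(\gamma,\mu,L,\theta)$ such that every $P\in\mathcal P(\gamma,\mu)$ with at most $L$ decision values has fewer than $m_0$ cheap reducts of each kind.*

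*Proof.* If $t=0$, the reduct is unique by Corollary 3. Assume $t\ge1$, and choose $h$ with
$$(\lambda+4/\sqrt h)\,\theta<2\mu.\tag{7}$$
Let $m_0$ be the Ramsey number for $t2^t$ colours and a monochromatic set of size $2^h+2$. Suppose that $R_1,\dots,R_{m_0}$ are distinct cheap reducts of one kind. Fix isolating sets $E_i$ of size at most $t$, and order the elements of each.

*Step 1 (a regular pattern of edges).* Let $i<j$ and choose $u\in E_j\cap R_i$. Then $u\notin E_i$, and $E_i\cup\{u\}$ meets every reduct. Its complement is therefore insufficient, so $E_i\cup\{u\}$ contains a clutter edge. This edge contains $u$, because $R_i$ avoids $E_i$. It is not $\{u\}$, because $R_j$ avoids $u$. Thus it has the form $A\cup\{u\}$ with $\emptyset\ne A\subseteq E_i$.

Colour the pair $\{i,j\}$ by the positions of $A$ in $E_i$ and the position of $u$ in $E_j$. Take a monochromatic set of size $2^h+2$, discard its first and last indices, and renumber the rest as $1,\dots,2^h$. We obtain non-empty sets $A_i\subseteq E_i$ and attributes $u_i\in E_i$ with
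$$e_{ij}=A_i\cup\{u_j\}\in\mathcal C_P,\qquad u_j\notin A_i\qquad(i<j).$$
The discarded last index ensures that $A_{2^h}$ is also a clutter edge with one attribute removed.

*Step 2 (disagreement on hybrids).* Since $C\setminus E_i$ is sufficient, $f$ extends to a function $g_i$ on $\Omega$ that ignores the attributes in $E_i$ and uses the same decision values. Let $z$ be the $A_i$-hybrid of a witness pair $(x,x')$ of $e_{ij}$. It agrees with $x$ outside $E_i$ and with $x'$ outside $E_j$. Hence
$$g_i(z)=f(x)\ne f(x')=g_j(z).\tag{8}$$

It remains to find non-negative $v_i,w_i$ of squared norm at most $\theta$ with $b_{ij}\ge2\mu$ for all $i<j$. Lemma 8 then contradicts (7).

*Step 3 (volume).* Put
$$v_i=\frac{\mathbf 1_{F_{A_i}}}{\sqrt{\gamma|\Omega|}},\qquad w_j=\frac{\mathbf 1_{Z_{\{u_j\}}}}{\sqrt{\gamma|\Omega|}}.$$
Cheapness gives $\|w_j\|^2\le\theta$. Since $\lambda\ge1/2$, we have $\theta<4\mu$, and Lemma 5(iii) gives
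$$\|v_i\|^2\le\theta|A_i|-4\mu(|A_i|-1)\le\theta.$$
By Lemma 5, the edge $e_{ij}$ has at least $2\mu\gamma|\Omega|$ distinct $A_i$-hybrids, all in $F_{A_i}\cap Z_{\{u_j\}}$. With (8), this gives $b_{ij}\ge2\mu$.

*Step 4 (mass).* Choose $a_i\in A_i$ and put
$$\begin{aligned}v_i(z)&=\sqrt{P(z\oplus A_i)}\;\mathbf 1\{z\oplus A_i\in U_{a_i}\},\\ w_j(z)&=\sqrt{P(z\oplus\{u_j\})}\;\mathbf 1\{z\oplus\{u_j\}\in U_{u_j}\}.\end{aligned}$$
The squared norms are $P(U_{a_i})$ and $P(U_{u_j})$, both at most $\theta$.

A witness pair $(x,x')$ of $e_{ij}$ has hybrid $z=x\oplus A_i=x'\oplus\{u_j\}$, and distinct ordered pairs have distinct hybrids. By Lemma 5(i), neither $x\oplus\{a_i\}$ nor $z$ lies in $S$. Thus $x\in U_{a_i}$ and $x'\in U_{u_j}$. Summing over the ordered witness pairs and using (8),
$$b_{ij}\ge\sum_{(x,x')}\sqrt{P(x)P(x')}\ge2\mu(e_{ij})\ge2\mu.$$
The middle inequality holds because the lighter endpoints of the unordered pairs meet every witness pair. ∎

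### 5.4 Upper bounds

*Proof of the upper bounds in Theorem 7.* Suppose first that the attributes are binary and $\mu>\lambda/2$. Every reduct is cheap in mass with $\theta=1<2\mu/\lambda$, so Lemma 9 bounds their number by a constant.

In the remaining cases put $\Lambda=\ell(1/\gamma)$. By the definition of $s$, we can choose $\theta$ with
$$\frac\Lambda{s+1}<\theta<\frac{2\mu}\lambda.$$
In each case we define a function $\Phi\ge0$ on subsets of $C$ with $\Phi(C)\le\Lambda$.

*Potential for (a).* Put $\Phi(W)=(1-|S_W|/|\Omega_W|)/\gamma$. Then $\Phi(C)\le(1-\gamma)/\gamma=\Lambda$. If $W$ is sufficient and $A\subseteq W$, the set $Z_A$ of the population $P_W$ has size
$$|S_{W\setminus A}||\Omega_A|-|S_W|=\gamma|\Omega_W|\big(\Phi(W)-\Phi(W\setminus A)\big).\tag{9}$$

*Potential for (b).* We count forced bits, as in the coding lemma of Paturi, Pudlák and Zane [17]. Order $W$ and read $x\in S_W$ one bit at a time. Call a bit *forced* if all points of $S_W$ with the same preceding bits agree on it. Let $\Phi(W)$ be the expected number of forced bits of $X_W$, maximised over orderings. If $W$ is sufficient, placing $a$ last shows that
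$$P_W(U_a)\le\Phi(W)-\Phi(W\setminus\{a\}),\tag{10}$$
where $U_a$ is computed in $P_W$.

For an ordering of $C$, let $r(x)$ be the number of forced bits of $x$. Tossing a fair coin at each unforced bit produces $x\in S$ with probability $2^{r(x)-p}$. Hence $\sum_{x\in S}2^{r(x)}=2^p$ and $\mathbb E\,2^{r(X)}\le1/\gamma$. Concavity of $\ell$ gives
$$\mathbb E\,r(X)=\mathbb E\,\ell(2^{r(X)})\le\ell(1/\gamma).$$
Thus $\Phi(C)\le\Lambda$.

*Counting.* For each reduct $R$, choose $W\supseteq R$ minimising $\Phi(W)-\theta|W|$. Comparison with $C$ gives $\theta|C\setminus W|\le\Lambda$, so $|C\setminus W|\le s$. Comparison with $W\setminus A$ gives
$$\Phi(W)-\Phi(W\setminus A)\le\theta|A|\qquad(A\subseteq W\setminus R).$$
By (9) or (10), $R$ is a cheap reduct of $P_W$, in volume or in mass respectively. By Lemmas 1 and 9, fewer than $m_0$ reducts choose any one $W$. Therefore
$$|\mathcal R_P|\le m_0\sum_{j=0}^s\binom pj=O(p^s).\qquad∎$$

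### 5.5 A matching construction

*Proof of the lower bounds in Theorem 7.* A constant label on the uniform cube gives $N_p\ge N_p^{\rm bin}\ge1$. In part (a), $s\ge1$ implies $\mu\le\lambda/2$. It therefore suffices to treat binary attributes with $s\ge1$ and $\rho:=2\mu/\lambda\le1$. Note that $\rho s\le\ell(1/\gamma)$.

We use $s$ blocks of $m$ bits, where $m$ is a large power of two. A few selector bits decide which blocks obey a parity check. Implied constants may depend on $\gamma$, $\mu$ and $L$.

*Step 1 (states).* Put $\rho'=\rho(1-1/(2m))$. A *state* is a pair $(J,c)$ with $J\subseteq\{1,\dots,s\}$ and $c\in\mathbb F_m\setminus\{0\}$. Define a law $\pi$ on states as follows. The size $|J|$ has mean $\rho's$ and takes only the values $\lfloor\rho's\rfloor$ and $\lceil\rho's\rceil$. Given its size, $J$ is uniform. The element $c$ is uniform and independent of $J$.

Then $\pi\{i\in J\}=\rho'$. Since $\ell^{-1}$ has slope at least one,
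$$\mathbb E_\pi2^{|J|}=\ell^{-1}(\rho's)\le\frac1\gamma-\frac{\rho s}{2m}.\tag{11}$$

*Step 2 (support).* The selector $z$ consists of $4\log m$ groups of $2\log m+1$ bits. For uniform $z$, the vector of group majorities is uniform on $m^4$ values. Assign these values to states so that the share of each state is within $m^{-4}$ of $2^{|J|}\pi(J,c)/\mathbb E_\pi2^{|J|}$. There are at most $2^sm$ states, so the total rounding error is $O(m^{-3})$.

Index the bits of each block $x^i$ by $\mathbb F_m$. Let $P$ be uniform on the points $(z,x^1,\dots,x^s)$ in which $x^i$ has even weight for every $i\in J(z)$. A selector with state $(J,c)$ admits a fraction $2^{-|J|}$ of the block values. Hence the law of the state under $P$ is within $O(m^{-3})$ of $\pi$ in total variation, and
$$\operatorname{cov}(P)=1/\mathbb E_\pi2^{|J|}+O(m^{-3}).$$
By (11), this is at least $\gamma$ for large $m$.

*Step 3 (labels).* Choose $\kappa:\mathbb F_m\to\mathbb Z_L$ with fibre sizes $n_y$ differing by at most one. A uniform pair of distinct field elements receives different values with probability
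$$\frac{m^2-\sum_yn_y^2}{m(m-1)}=\lambda\big(1+m^{-1}+O(m^{-2})\big).\tag{12}$$
For a block $x$ put $\sigma(x)=\sum_{v:x_v=1}v\in\mathbb F_m$. On even-weight vectors this map is $\mathbb F_2$-linear and onto. With $|z|$ denoting the weight of the selector, define
$$f=|z|+\sum_{i\in J}\kappa\big(c\,\sigma(x^i)\big)\pmod L.$$
A set that contains every selector bit and omits at most one bit from each block is sufficient. Indeed, parity restores the omitted bit in each block that affects $f$.

*Step 4 (radius).* Flipping two distinct bits $v,v'$ of block $i$ pairs off the support points. It changes the label exactly when $i\in J$ and
$$\kappa\big(c\,\sigma(x^i)\big)\ne\kappa\big(c\,\sigma(x^i)+c(v+v')\big).$$
Given any state with $i\in J$, the value $\sigma(x^i)$ is uniform. For uniform $c$, the two arguments are then a uniform pair of distinct elements. By (12), the label changes with probability
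$$\rho'\lambda\big(1+m^{-1}+O(m^{-2})\big)=2\mu\big(1+(2m)^{-1}+O(m^{-2})\big),$$
which is at least $2\mu$ for large $m$. A predictor that ignores both bits errs on at least one point of each differently labelled pair. Its error is therefore at least $\mu$.

For uniform $z$, a given selector bit decides the majority of its group with probability $o(1)$. The same holds under $P$, since the law of $z$ has density at most $2^s$ relative to the uniform law. Outside this event, flipping the bit preserves the state and the support and changes the label. A predictor that ignores the bit has error at least $1/2-o(1)$. This exceeds $\mu$ for large $m$, because $\mu\le\lambda/2<1/2$.

Thus $P\in\mathcal P(\gamma,\mu)$, and its reducts are the $m^s$ sets that omit exactly one bit from each block. It has $sm+O(\log^2m)$ attributes. Given large $p$, take the largest power of two $m\le p/(s+1)$ and pad with independent uniform bits. Padding changes neither the coverage, the radius nor the reducts. Hence $N_p^{\rm bin}\ge(p/(2s+2))^s$. ∎

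## 6. Discussion

### 6.1 Two costs of an alternative reduct

Measure missing support by $\ell(1/\gamma)$. At coverage at least one half, a choice between two reducts costs $2\mu$ (Proposition 6). A choice among unboundedly many costs $2\mu/\lambda$, and each further factor of $p$ costs the same again (Theorem 7). The difference arises on the structural zeros. Each reduct extends the decision to configurations that never occur, and a large radius forces these extensions to disagree there. Two extensions can disagree everywhere, but many extensions cannot.

The populations of Section 5.5 have equal masses, many reducts, a non-empty core and a core radius close to $1/2$. They belong to the regime that the empirical study in [1] did not reach. For small $\mu$, this regime is compatible with coverage close to one.

### 6.2 Limitations

The constant in the upper bound of Theorem 7 comes from Ramsey's theorem and is very large. For a particular table, Theorem 2, Corollary 3 and Proposition 6 are the usable bounds. They are informative only when coverage is high, or total correlation low, relative to the radius. The radius fixes an error exponent and does not by itself give a sufficient sample size. The paper is theoretical and reports no experiments.

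### 6.3 Future work

The exact degree remains open for non-binary attributes at coverage below one half. Corollary 3 bounds it by $t$, and Section 5.5 gives the lower bound $s$ when $\mu\le\lambda/2$. Example 3 shows that new constructions enter at larger radii. It is also open whether the bounded count in Theorem 7(b) is polynomial in $1/\gamma$ for each fixed $\mu>\lambda/2$.

## 7. Conclusion

Uniqueness of the reduct under full support is the first case of a quantitative law. If the deletion radius stays bounded below, fixed coverage permits only polynomially many reducts, each of which can be isolated by deleting boundedly many attributes. We determined the degree of this polynomial for coverage at least one half and, for binary attributes, at every coverage. For binary attributes and a binary decision, radius $1/4$ is the exact limit beyond which no fixed coverage admits arbitrarily large families.
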